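# SHARP BOUNDS ON THE LOSS OF DECREASING RISK AVERSION IN MARKETS WITH JUMPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an investor whose utility may depend on time and on the state of the economy, and whose relative risk aversion is nonincreasing in consumption and lies between two positive constants $a<b$. We require only that the affordable plans form a convex set proportional to initial wealth, and that the value function be finite and nonconstant. The relative risk aversion $R$ of the value function need not decrease with wealth, and we determine exactly how far it can rise. For wealth levels $x<y$ at which it is defined,
$$(R(y)-a)(b-R(x))\le\Big(\frac{a+b}{2a}\Big)^2(R(x)-a)(b-R(y)).$$
The constant is optimal, even for state-independent utilities in frictionless one-period markets. If every state carries a power or logarithmic utility, the optimal constant is $b/a$. Both results rest on a monotonicity formula for budget shares. As an application, we consider a Markov-switching jump-diffusion market with an irreducible chain and power utilities whose exponents lie in $(0,1)$ and are not all equal. In every regime, risk aversion passes from its largest to its smallest value as wealth grows, and jumps can make it rise on the way by as much as our bound permits.

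**Keywords:** Utility maximization, Decreasing risk aversion, Incomplete markets, Jump-diffusion, Markov-switching.

**AMS classification:** 91G10, 91B16, 93E20

## 1. INTRODUCTION

Two observations about attitudes to risk recur in economics. Rich households hold a larger fraction of their wealth in risky assets than poor ones [17], and investors appear more cautious in bad times than in good times [7]. The first is usually modelled by decreasing relative risk aversion. The second can be modelled by letting the exponent of a power utility follow a Markov chain. In both cases the hypothesis is placed on the utility function, whereas the optimal portfolio is governed by the value function [12]. One therefore needs to know how much of the hypothesis survives optimization.

Our starting point is the work of Azevedo, Pinheiro and Weber [1], who combine regime-dependent exponents with price jumps and a portfolio constraint. Their Theorem 4.1 asserts that the value function is a power of wealth in each regime. Its derivation gives the value function in every other regime the exponent of the current one (see [1, Eqn. (23)]), so it applies only when the exponents coincide. Otherwise risk aversion depends on wealth. One expects it to decrease, since a mixture of power utilities has decreasing relative risk aversion.

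Positive results of this kind are known under restrictive conditions. Pratt [15] showed that sums of utilities preserve decreasing risk aversion, which settles the case without trading. For complete markets and efficient risk sharing, see [2, 6, 8]. For Brownian markets with deterministic coefficients, see Borell [4], Xia [18] and Bian, Miao and Zheng [3]. In incomplete markets the known results are mostly negative. Roy and Wagenvoort [16] showed that decreasing absolute risk aversion can be lost in a single period. Mostovyi, Sîrbu and Zariphopoulou [14] showed that even analytic utilities can have value functions which are not twice differentiable. The general positive result closest to ours is that of Kramkov and Sîrbu [11]: bounds $a$ and $b$ on relative risk aversion pass to the value function. This leaves open the possibility that risk aversion climbs all the way from $a$ to $b$ as wealth grows.

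We show that it cannot, and we find the exact limit. Suppose that the affordable plans form a convex set proportional to wealth, that the value function is finite and nonconstant, and that the utility has nonincreasing relative risk aversion with values in $[a,b]\subset(0,\infty)$. Theorem 3.6 gives the inequality displayed in the abstract. In particular,
$$R(y)-R(x)\le \frac{(b-a)^2}{3a+b}\qquad (x<y).$$
Thus any rise is of second order in $b-a$, uniformly in the horizon, the number of assets, the jumps and the constraints. For state-dependent power utilities the right-hand side improves to $(\sqrt b-\sqrt a)^2$. Both bounds are optimal. We know of no earlier bound of this type in general incomplete markets.

The main tool is a monotonicity formula. Suppose each state has a constant relative risk aversion $A$, and weight the states by their shares in the investor's budget, evaluated at her own shadow prices. In a complete market, the mean of every decreasing function of $A$ increases with wealth. This is the classical behaviour of luxury goods under addilog preferences [9, 17]. We prove that the mean of $1/(1+A)$ is nondecreasing in *every* market. Up to affine changes, no other bounded function has this property. For general utilities there is a second difficulty: a richer investor may consume less in some states, and so become more risk averse there. We control these states by collapsing them to one atom and interpolating to an infinitesimal problem.

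We then return to the model of [1]. We show that, in every regime, a poor investor has the largest of the risk aversions and a rich investor the smallest. We bound the possible decrease of the risky fraction prescribed by the Hamilton-Jacobi-Bellman (HJB) equation. We also show that the bound for power utilities remains optimal within this model.

Section 2 fixes the setting. Section 3 proves the monotonicity formula, the bounds and their optimality. Section 4 treats the Markov-switching market, and Section 5 contains closing remarks. Standard facts about optimal plans are proved in Appendix A.

## 2. SETUP AND PROBLEM FORMULATION

We use an abstract formulation in the spirit of [10, 13]. Let $(\Xi,m)$ be a finite measure space, whose points are thought of as pairs (date, scenario). A *plan* is a measurable function $\Xi\to[0,\infty)$, and $x\mathcal C$ is the set of plans that can be financed with initial wealth $x>0$. The value function is
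$$u(x)=\sup_{g\in\mathcal C}\int_\Xi U(\xi,xg(\xi))\,m(d\xi).\tag{1}$$
Here $U(\xi,0)=U(\xi,0+)$, and an integral is $-\infty$ if its negative part diverges. We usually omit the variable $\xi$. Our assumptions are the following.

- **(A1)** The set $\mathcal C$ is convex and contains a strictly positive plan.
- **(A2)** The function $U:\Xi\times(0,\infty)\to\mathbb R$ is measurable in $\xi$ and of class $C^2$ in $c$, with $U'>0$. Its relative risk aversion $A(\xi,c)=-cU''(\xi,c)/U'(\xi,c)$ is nonincreasing in $c$ and takes values in $[a,b]$, where $0<a<b<\infty$.
- **(A3)** The function $u$ is finite and nonconstant.

We call $U$ *isoelastic* if $A(\xi,c)$ does not depend on $c$. The framework covers consumption and terminal wealth in semimartingale markets. It allows convex constraints on portfolio fractions, proportional transaction costs and partial information. It does not allow labour income, which breaks the proportionality to $x$.

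Call $f\in C^1(0,\infty)$ *regular* if $f'>0$ and, for every interval $I=[x,y]$ with $0<x<y$,
$$\bar R_f(I):=\frac{\log(f'(x)/f'(y))}{\log(y/x)}\in[a,b].$$
Then $f'$ is locally Lipschitz and $R_f(x)=-xf''(x)/f'(x)$ exists almost everywhere. The number $\bar R_f(I)$ is its mean over $I$ with respect to $dx/x$. Whenever we write $R_f(x)$, it is understood that $f''(x)$ exists. We put $R=R_u$.

The problem is to find the least $K\ge1$ for which
$$(R(y)-a)(b-R(x))\le K\,(R(x)-a)(b-R(y))\qquad(x<y).\tag{2}$$
Equivalently, $R(y)\le\Phi_K(R(x))$, where
$$\Phi_K(R)=\frac{a(b-R)+Kb(R-a)}{(b-R)+K(R-a)}$$
is an increasing homeomorphism of $[a,b]$. The case $K=1$ is nonincreasing relative risk aversion. Elementary computations give
$$\max_{[a,b]}\big(\Phi_K(R)-R\big)=(b-a)\frac{\sqrt K-1}{\sqrt K+1},\qquad \Phi_{b/a}(R)=a+b-\frac{ab}{R}\le\kappa R,\tag{3}$$
where $\kappa=(a+b)^2/(4ab)$ is the Kantorovich constant of $[a,b]$.

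**Lemma 2.1.** *Let regular functions $f_N$ converge pointwise to a finite nonconstant function $f$. Then $f$ is regular and $\bar R_{f_N}(I)\to\bar R_f(I)$ for every $I$. If $x<y$, $R_f(x)<R_1$ and $R_f(y)>R_2$, then for large $N$ there are $x_N<y_N$ with $R_{f_N}(x_N)<R_1$ and $R_{f_N}(y_N)>R_2$. In particular, (2) passes from the $f_N$ to $f$.*

*Proof.* By concavity, $f_N'\to f'$ wherever $f'$ exists. At such points $x<y$ we get
$$(y/x)^af'(y)\le f'(x)\le(y/x)^bf'(y).$$
This excludes kinks. Since $f$ is nonconstant, it also excludes zeros of $f'$, and the first assertion follows. For the second, take small disjoint intervals $I\ni x$ and $J\ni y$ with $\bar R_f(I)<R_1$ and $\bar R_f(J)>R_2$. These inequalities hold for $f_N$ when $N$ is large, and $\bar R_{f_N}$ is a mean of $R_{f_N}$. $\square$

## 3. MONOTONICITY FORMULA AND SHARP BOUNDS

We begin with the optimality conditions. The measure $P_x$ and the primal and dual expansions behind (5) come from Kramkov and Sîrbu [11]. A proof in our setting is given in Appendix A.

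**Lemma 3.1.** *Assume (A1)-(A3), and let $c_x\in x\mathcal C$ attain $u(x)$. Then $c_x>0$ a.e., $u$ is differentiable at $x$, and*
$$\int c_xU'(c_x)\,dm=xu'(x),\qquad \int gU'(c_x)\,dm\le u'(x)\quad(g\in\mathcal C).\tag{4}$$
*Let $E_x$ denote expectation under the probability $dP_x=c_xU'(c_x)\,dm/(xu'(x))$. If $u''(x)$ exists, then*
$$\frac1{E_x[1/A(c_x)]}\le R(x)\le E_x[A(c_x)].\tag{5}$$
*If the supremum in (1) is attained for every $x$, then $u$ is regular.*

We call $P_x$ the *budget share measure*. The next definition records all that we use about the relation between two wealth levels.

A *transition* consists of a probability $P$, random variables $\ell>0$ and $B\in[a,b]$, and numbers $\bar\ell>1>\bar n>0$ such that, with $n=\ell^{-B}$,
$$E[\ell]\le\bar\ell,\qquad E[n]\le\bar n,\qquad E[\ell n]=\bar\ell\bar n.\tag{6}$$
It leads from $P$ to the probability $dP'=\ell n\,dP/(\bar\ell\bar n)$, whose expectation is written $E'$. Note that $B$ may be changed freely on $\{\ell=1\}$.

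Suppose the supremum in (1) is always attained, and let $x<y$. By (4), we obtain a transition from $P_x$ to $P_y$ by setting
$$\ell=\frac{c_y}{c_x},\qquad n=\frac{U'(c_y)}{U'(c_x)},\qquad\bar\ell=\frac yx,\qquad\bar n=\frac{u'(y)}{u'(x)}.\tag{7}$$
Here $B$ is the mean of $A$ between $c_x$ and $c_y$ with respect to $dc/c$, and $B=A(c_x)$ where $c_x=c_y$.

Write $\chi(z)=e^z-1-z$. This function is convex and nonnegative.

**Lemma 3.2.** *For a transition, put $\varphi=1/(1+B)$ and $\Lambda=\log(\bar\ell/\bar n)>0$. Then*
$$\Lambda\big(E'[\varphi]-E[\varphi]\big)\ge\chi\big(\Lambda E[\varphi]-\log\bar\ell\big)+\chi\big(\log\bar\ell-\Lambda E'[\varphi]\big)\ge0.\tag{8}$$

*Proof.* Let $v=\ell/\bar\ell$ and $w=n/\bar n$. Expanding the right-hand side verifies the identity
$$(vw-1)\log v=(v-1)(w-1)+\chi(\log v)+vw\,\chi(-\log v).$$
It also holds with $v$ and $w$ exchanged. Combine the two identities with weights $1-\varphi$ and $\varphi$, and set $Z=(1-\varphi)\log v+\varphi\log w$. By convexity of $\chi$,
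$$(vw-1)Z\ge(v-1)(w-1)+\chi(Z)+vw\,\chi(-Z).$$
Since $1-\varphi=B\varphi$, the terms in $\log\ell$ cancel in $Z$. Hence $Z=\Lambda\varphi-\log\bar\ell$, which is bounded.

Now take expectations. The left-hand side gives $\Lambda(E'[\varphi]-E[\varphi])$. By (6),
$$E[(v-1)(w-1)]=2-E[v]-E[w]\ge0.$$
Jensen's inequality, under $P$ and under $P'$, yields (8). $\square$

**Theorem 3.3 (Monotonicity formula).** *Assume that (A1)-(A3) hold, that $U$ is isoelastic, and that the supremum in (1) is attained for every $x$. Then*
$$M(x)=E_x\Big[\frac1{1+A}\Big]$$
*is nondecreasing, and*
$$\int_0^\infty\Big(M(x)-\frac1{1+R(x)}\Big)^2\frac{dx}x\le\frac1{1+a}-\frac1{1+b}<1.$$

*Proof.* In the transition (7) we have $B=A$, so $M$ is nondecreasing by Lemma 3.2. Let $M$ and $u'$ be differentiable at $x$, and take $y=xe^\delta$. Then $\Lambda=(1+R(x))\delta+o(\delta)$. Dividing (8) by $\delta^2$ and letting $\delta\downarrow0$, we get
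$$xM'(x)\ge(1+R(x))\Big(M(x)-\frac1{1+R(x)}\Big)^2.$$
Integrate with respect to $dx/x$, and note that $M$ takes values in $[1/(1+b),1/(1+a)]$. $\square$

It will be convenient to rescale $1/(1+B)$ affinely. Let
$$\psi(B)=\frac{(1+a)^{-1}-(1+B)^{-1}}{(1+a)^{-1}-(1+b)^{-1}},$$
which increases from $\psi(a)=0$ to $\psi(b)=1$. Lemma 3.2 says that $E'[\psi(B)]\le E[\psi(B)]$. Both $B=1/\varphi-1$ and $1/B=\varphi/(1-\varphi)$ are convex in $\varphi$. Therefore
$$B\le(1-\psi(B))a+\psi(B)b,\qquad\frac1B\le\frac{1-\psi(B)}a+\frac{\psi(B)}b.\tag{9}$$

For general utilities we must control the states in which consumption falls as wealth rises. The required estimate has the form
$$(1-p)(1-q)\le\kappa\,pq.\tag{10}$$
If (10) holds for a pair in $[0,1]^2$, it holds for every larger pair in $[0,1]^2$. We first prove an infinitesimal version.

**Lemma 3.4.** *Let $B\in[a,b]$ and $\eta\ge0$ be random variables such that $\eta=0$ on an event $D$ and*
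$$0<E[B\eta^2]\le E[\eta]\,E[B\eta]<\infty.$$
*Then $p=E[\psi(B);D^c]$ and $q=E[1-\psi(B);D^c]$ satisfy (10).*

*Proof.* The first step is an instance of Buzano's inequality [5]. For $\lambda>0$, the Cauchy-Schwarz inequality gives
$$4E[\eta]E[B\eta]\le\big(\lambda E[\eta]+\lambda^{-1}E[B\eta]\big)^2\le E[B\eta^2]\;E\big[\lambda^2B^{-1}+2+\lambda^{-2}B;\,D^c\big].$$
So the last factor is at least $4$. Minimize it over $\lambda$, and use $P(D^c)=p+q$ and (9):
$$(2-p-q)^2\le E[B;D^c]\,E[B^{-1};D^c]\le(qa+pb)\Big(\frac qa+\frac pb\Big)=(p-q)^2+4\kappa pq.$$
Finally, $(2-p-q)^2-(p-q)^2=4(1-p)(1-q)$. $\square$

The next lemma is the key step. It shows that a finite change of wealth does no more harm than an infinitesimal one, so that the losses do not accumulate.

**Lemma 3.5.** *For any transition, $p=E[\psi(B);\ell>1]$ and $q=E'[1-\psi(B);\ell>1]$ satisfy (10).*

*Proof.* Let $D=\{\ell\le1\}$, $L=\ell-1$ and $N=1-n$. Then $L,N>0$ on $D^c$ and $L,N\le0$ on $D$. Write $\langle f\rangle=E[f;D^c]$. By (6), we have $E[N]>0$ and $E[nL]>0$. In particular $\langle LN\rangle>0$.

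*Step 1: collapsing $D$ to an atom.* Direct expansion shows that
$$\Delta:=\langle1\rangle\langle\ell n\rangle-\langle\ell\rangle\langle n\rangle=\langle L\rangle\langle N\rangle-\langle1\rangle\langle LN\rangle=\langle nL\rangle\langle\ell N\rangle-\langle\ell n\rangle\langle LN\rangle.\tag{11}$$
The same identities hold with $E$ in place of $\langle\cdot\rangle$, and the first expression is then nonnegative by (6). Hence
$$\langle LN\rangle\le E[LN]\le E[L]\,E[N],\qquad E[\ell n]\,\langle LN\rangle\le E[nL]\,E[\ell N].$$
It follows that $E[L]$ and $E[\ell N]$ are positive too. Each of $L$, $N$, $nL$, $\ell N$ is nonpositive on $D$, so
$$\langle LN\rangle\le\langle L\rangle\langle N\rangle,\qquad E[\ell n]\,\langle LN\rangle\le\langle nL\rangle\langle\ell N\rangle.$$
By (11), these two inequalities say that
$$\delta:=\Delta/\langle LN\rangle\ge\max\{P(D),\,E[\ell n;D]\}.$$

Replace $D$ by a single atom of mass $\delta$ on which $\ell=n=1$, and normalize the total mass. By (11), $\ell$ and $n$ are uncorrelated under the new probability. They thus form a transition with $\bar\ell=E[\ell]$ and $\bar n=E[n]$. The new values of $p$ and $q$ are
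$$\frac{\langle\psi(B)\rangle}{\langle1\rangle+\delta}\le p,\qquad\frac{\langle\ell n(1-\psi(B))\rangle}{\langle\ell n\rangle+\delta}\le q.$$
It therefore suffices to prove (10) when $\ell=1$ on $D$ and $\operatorname{Cov}(\ell,n)=0$. We assume this from now on.

*Step 2: choosing an intermediate point.* For $\beta\in[0,1]$ put
$$\ell_\beta=1+\beta L,\qquad n_\beta=\ell_\beta^{-B},\qquad F(\beta)=E[Ln_\beta]-E[L]\,E[n_\beta].$$
The function $F$ is continuous, $F(0)=F(1)=0$, and
$$F'(\beta)=E[L]\,E[BLn_\beta/\ell_\beta]-E[BL^2n_\beta/\ell_\beta].\tag{12}$$
For $\beta>0$ this follows by dominated convergence, since $L/\ell_\beta\le1/\beta$. At $\beta=0$ it follows by monotone convergence, the value $-\infty$ being allowed.

There is a $\beta\in[0,1]$ with $F(\beta)=0$ and $F'(\beta)\ge0$. Indeed, take $\beta=0$ if $F'(0)\ge0$, and otherwise take the first positive zero of $F$.

Fix this $\beta$. Let $P_\beta$ be the probability proportional to $\ell_\beta n_\beta\,dP$, and let $\eta=L/\ell_\beta$. Since $1/\ell_\beta=1-\beta\eta$, formula (12) gives
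$$(1+\beta E[L])\,E_\beta[B\eta^2]\le E[L]\,E_\beta[B\eta].$$
Since $F(\beta)=0$, we also have $E_\beta[\eta]=E[L]/(1+\beta E[L])$. Lemma 3.4 therefore shows that (10) holds for
$$p_\beta=E_\beta[\psi(B);D^c],\qquad q_\beta=E_\beta[1-\psi(B);D^c].$$

*Step 3: returning to the endpoints.* Because $F(\beta)=F(1)=0$, each of $\ell_\beta,\ell$ is uncorrelated under $P$ with each of $n_\beta,n$.

If $\beta>0$, then $\ell_\beta$ defines a transition from $P$ to $P_\beta$, with constants $E[\ell_\beta]>1$ and $E[n_\beta]<1$. We may take $B=a$ on $D$. Lemma 3.2 then gives $p_\beta\le p$.

If $\beta<1$, then $\ell/\ell_\beta$ defines a transition from $P_\beta$ to $P'$, with constants $E[\ell]/E[\ell_\beta]>1$ and $E[n]/E[n_\beta]<1$. This time we take $B=b$ on $D$. Lemma 3.2 then gives $q_\beta\le q$.

Trivially $p_\beta=p$ if $\beta=0$, and $q_\beta=q$ if $\beta=1$. Hence $(p,q)$ satisfies (10). $\square$

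**Theorem 3.6 (Sharp bounds).** *Assume (A1)-(A3). Then $u$ is regular, and the following hold.*

*(i) Inequality (2) holds with $K=\big(\frac{a+b}{2a}\big)^2$. In particular, for $x<y$,*
$$R(y)-R(x)\le\frac{(b-a)^2}{3a+b}.$$

*(ii) If $U$ is isoelastic, then (2) holds with $K=b/a$. That is, for $x<y$,*
$$R(y)\le a+b-\frac{ab}{R(x)}.$$
*In particular, $R(y)-R(x)\le(\sqrt b-\sqrt a)^2$ and $R(y)\le\kappa R(x)$.*

*Proof.* By Lemmas A.1 and 2.1, we may assume that the supremum in (1) is always attained. Then $u$ is regular by Lemma 3.1.

Consider the transition (7), with $p$ and $q$ as in Lemma 3.5. On $\{\ell>1\}$, assumption (A2) gives $A(c_x)\ge B\ge A(c_y)$. Therefore
$$E_x[\psi(A(c_x))]\ge p,\qquad E_y[1-\psi(A(c_y))]\ge q.$$
By (5) and (9), we get $1/R(x)\le(1-p)/a+p/b$ and $R(y)\le b-(b-a)q$. In other words,
$$p\le\hat p:=\frac{b\,(R(x)-a)}{(b-a)R(x)},\qquad q\le\hat q:=\frac{b-R(y)}{b-a}.\tag{13}$$
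Both $\hat p$ and $\hat q$ lie in $[0,1]$, so they satisfy (10). After clearing denominators, this reads
$$a\,(b-R(x))(R(y)-a)\le\kappa b\,(R(x)-a)(b-R(y)).$$
Since $\kappa b/a=((a+b)/2a)^2$, we obtain (2) in case (i).

If $U$ is isoelastic, take instead $p=E_x[\psi(A)]$ and $q=E_y[1-\psi(A)]$. Then (13) still holds. Lemma 3.2 gives $p+q\ge1$, which is (10) with $1$ in place of $\kappa$. This yields $K=b/a$. The remaining assertions follow from (3). $\square$

There is a counterpart for absolute risk aversion and utilities on the real line.

**Corollary 3.7.** *Let $U:\Xi\times\mathbb R\to\mathbb R$ be integrable in $\xi$ for each $x$ and of class $C^2$ in $x$, with $U'>0$. Suppose that $-U''/U'$ is nonincreasing in $x$ with values in $[a,b]$. Let $\mathcal G$ be a convex set of measurable functions, each bounded below. Suppose that*
$$v(x)=\sup_{g\in\mathcal G}\int U(x+g)\,dm$$
*is finite and nonconstant on $\mathbb R$. Then $v'$ is positive and locally Lipschitz, and (2) holds with $-v''/v'$ in place of $R$ and $K=((a+b)/2a)^2$.*

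*Proof.* For small $\varepsilon>0$, let $u_\varepsilon$ be the value function (1) for
$$U_\varepsilon(c)=U(\varepsilon^{-1}\log c),\qquad\mathcal C_\varepsilon=\{1+\varepsilon g:\ g\in\mathcal G,\ \varepsilon g\ge-1/2\}.$$
The relative risk aversion of $U_\varepsilon$ is nonincreasing, with values in $[1+a/\varepsilon,1+b/\varepsilon]$. Put $v_\varepsilon(x)=u_\varepsilon(e^{\varepsilon x})$. Since $\varepsilon^{-1}\log(1+\varepsilon g)\uparrow g$ as $\varepsilon\downarrow0$, monotone convergence gives $v_\varepsilon\uparrow v$. In particular (A3) holds for small $\varepsilon$.

We have $-v_\varepsilon''(x)/v_\varepsilon'(x)=\varepsilon(R_{u_\varepsilon}(e^{\varepsilon x})-1)$. By Theorem 3.6, this lies in $[a,b]$ and satisfies (2) with constant $((a+b+2\varepsilon)/(2a+2\varepsilon))^2\le K$. We pass to the limit as in Lemma 2.1, with $dx$ in place of $dx/x$. $\square$

We now show that Theorem 3.6 cannot be improved at any value of $R(x)$ in $(a,b)$.

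**Proposition 3.8 (Optimality).** *Let $0<a<R_0<b$, $\varepsilon>0$ and $K=((a+b)/2a)^2$. There are a smooth state-independent utility satisfying (A2), a frictionless arbitrage-free one-period market with a bond and finitely many states, and wealth levels $x<y$, such that*
$$R(x)<R_0+\varepsilon,\qquad R(y)>\Phi_K(R_0)-\varepsilon.$$
*The same holds with $K=b/a$ for a state-dependent isoelastic utility.*

*Proof. Step 1: two plans.* Define $p\in(0,1)$ by $1/R_0=(1-p)/a+p/b$. The value $q_0$ giving equality in (10) satisfies $q_0<1-p$ and $b-(b-a)q_0=\Phi_K(R_0)$. Fix $q\in(q_0,1-p)$ close to $q_0$. On three states, put
$$P=(p,\,1-p-q,\,q),\qquad g=(2,3,4),\qquad A=(b,a,a),\qquad\eta=(\eta_1,0,\eta_3).$$
Since (10) is strict, we can choose $\eta_1,\eta_3>0$ such that
$$\operatorname{Cov}(\eta,A\eta)=bp(1-p)\eta_1^2-(a+b)pq\,\eta_1\eta_3+aq(1-q)\eta_3^2<0.$$

For small $\delta>0$, let $\ell=(e^{\delta\eta_1},e^{-\delta^2},e^{\delta\eta_3})$. Take a smooth utility $U$ whose relative risk aversion is nonincreasing, equals $b$ on $(0,3\ell_2]$ and equals $a$ on $[3,\infty)$. With $n=U'(g\ell)/U'(g)$, we have
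$$\operatorname{Cov}(\ell,n)=-\delta^2\operatorname{Cov}(\eta,A\eta)+O(\delta^3)>0.$$
So there is a $y$ with $1<E[\ell]<y<E[\ell n]/E[n]$, and $y\to1$ as $\delta\to0$.

*Step 2: a convex market.* Let $m$ be the probability proportional to $P/(gU'(g))$. Put $\zeta=R_0/A-1$, so that $E[\zeta]=0$. Let $\mathcal C$ be the convex hull of $g\ell/y$ and $g(1\pm\delta'\zeta)$, where $\delta'>0$ is small.

At wealth $y$, the objective at the vertex $g\ell/y$ has a strictly negative derivative towards $g$, because $yE[n]<E[\ell n]$. For small $\delta'$ the same is true towards the other two vertices. Hence this vertex is optimal for all wealth levels near $y$. So $R(y)$ is the mean of $(b,b,a)$ under $P_y$, which tends to $b-(b-a)q$ as $\delta\to0$.

At wealth $1$, the objective at $g$ has zero derivative along the edge through $g$. Its derivative towards $g\ell/y$ is strictly negative, because $E[\ell]<y$. So $g$ is optimal and $P_1=P$. By the implicit function theorem, the optimizer stays on this edge and $u$ is smooth near $1$. For small $|s|$, the plan $g(1+sR_0/A)$ is affordable with wealth $1+s$. Its utility is
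$$u(1)+u'(1)\big(s-\tfrac12R_0s^2\big)+o(s^2).$$
Thus $R(1)\le R_0$. The required inequalities hold for $\mathcal C$ once $q-q_0$ and $\delta$ are small.

*Step 3: removing the constraint.* Take a bond paying $1$ and three risky assets, all of price $1$. On the three original states, the risky assets pay the three vertices of $\mathcal C$. Add four states of small total probability. In the first, all risky assets pay $0$. In each of the others, a different risky asset pays $4$ and the other two pay $0$.

The unit-cost portfolios with nonnegative payoff in the new states form a simplex. Its vertices are the three risky assets and the portfolio $(4,-1,-1,-1)$, whose first entry is the bond holding. This set is bounded, so there is no arbitrage. The last vertex has negative payoffs on the original states. Hence, on those states, every admissible payoff is dominated by a point of $\mathcal C$. Conversely, mixing a point of $\mathcal C$ with a little of the bond makes all seven payoffs positive. The value functions therefore converge to $u$ as the probability of the new states tends to zero. Lemma 2.1 completes the proof of the first assertion.

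For the isoelastic case, delete the middle state, take $q=1-p$, and give the two remaining states the constant risk aversions $b$ and $a$. Inequality (10) is strict because $\kappa>1$, so the same construction applies. Now $R(y)$ tends to $(1-p)a+pb=\Phi_{b/a}(R_0)$. $\square$

Finally, the function $1/(1+A)$ in Theorem 3.3 is the only possible choice.

**Proposition 3.9.** *Let $f:(0,\infty)\to\mathbb R$ be bounded. Suppose that $x\mapsto E_x[f(A)]$ is nondecreasing for every finite $\Xi$, every isoelastic $U$ (with arbitrary $a,b$) and every compact $\mathcal C$ satisfying (A1). Then $f(A)=k_0+k_1/(1+A)$ with $k_1\ge0$.*

*Proof.* Take $m=P$ and $U'(\xi,c)=c^{-A(\xi)}$. For $\mathcal C=\{1\}$, the measure $P_x$ is proportional to $x^{1-A}P$. Using two states, we see that $f$ is nonincreasing. Let $f_0$ and $f_\infty$ be its limits at $0$ and $\infty$.

Suppose $E[\eta]>0$ and $\operatorname{Cov}(\eta,A\eta)<0$. Put $\ell=e^{\delta\eta}$, $n=\ell^{-A}$ and $y=E[\ell]$. For small $\delta>0$ we have $1<y<E[\ell n]/E[n]$. If $\mathcal C$ is the segment from $1$ to $\ell/y$, the plans $1$ and $\ell$ are therefore optimal at wealth $1$ and $y$. The measure $P_y$ is proportional to $e^{\delta(1-A)\eta}P$. Letting $\delta\to0$, we obtain
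$$\operatorname{Cov}\big(f(A),(1-A)\eta\big)\ge0.$$

Apply this with $P=(\varepsilon,1-2\varepsilon,\varepsilon)$, $A=(\varepsilon^2,A_0,\varepsilon^{-2})$ and $\eta=(z_1/\varepsilon,1,\varepsilon z_2)$, and let $\varepsilon\to0$. We find that
$$(f_0-f(A_0))z_1+(f(A_0)-f_\infty)z_2\ge0$$
whenever $z_1>-1$ and $(1+z_1)(A_0+z_2)>A_0$. This covers small positive multiples of every vector with $A_0z_1+z_2>0$. Hence $f_0-f(A_0)=A_0(f(A_0)-f_\infty)$, which is the claim. $\square$

## 4. APPLICATION TO CONSUMPTION-INVESTMENT PROBLEMS

**4.1. Problem formulation.** We take the market of [1, Section 4]. Let $\alpha$ be an irreducible Markov chain on a finite set $S$, $W$ a Brownian motion, and $\tilde J$ a compensated Poisson random measure with Lévy measure $\nu$, all independent. The coefficients $r(t,i)$, $\mu(t,i)$, $\sigma(t,i)$ and $h(t,i,z)>-1$ are continuous in $t$, and $\int h^2d\nu$ is bounded. Wealth evolves according to
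$$dX=\big(-c+(r+\theta(\mu-r))X_-\big)ds+\theta X_-\Big(\sigma\,dW+\int h\,\tilde J(ds,dz)\Big),$$
with coefficients evaluated at $(s,\alpha(s-))$. The controls $c\ge0$ and $\theta\in[0,1]$ are predictable and must keep $X$ nonnegative.

Let $\rho>0$, and let $\gamma_i\in(0,1)$, $i\in S$, be exponents that are not all equal. The value function is
$$V(t,x,i)=\sup_{c,\theta}E_{t,x,i}\Big[\int_t^Te^{-\rho s}\frac{c(s)^{\gamma_{\alpha(s)}}}{\gamma_{\alpha(s)}}\,ds+e^{-\rho T}\frac{X(T)^{\gamma_{\alpha(T)}}}{\gamma_{\alpha(T)}}\Big].$$
Put $a=1-\max_i\gamma_i$ and $b=1-\min_i\gamma_i$.

For fixed $t<T$ and $i$, this is a problem of the form (1) with isoelastic $U$. We take $\Xi=[t,T]\times\Omega$ and $m=(ds+\delta_T)\otimes P$, and a plan is a pair $(c,X(T))$. The wealth equation is linear in $(X,\theta X_-,c)$, and the constraints define a convex cone. So (A1) holds.

For each exponent $\gamma$, let $C_\gamma$ be the value at unit wealth when utility is counted only in the regimes with that exponent. It is positive by irreducibility. It is finite because $r$ and $\mu$ are bounded, which gives $E[X(T)+\int_t^Tc\,ds]\le Cx$. All utilities are nonnegative, so
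$$\max_\gamma C_\gamma x^\gamma\le V(t,x,i)\le\sum_\gamma C_\gamma x^\gamma.\tag{14}$$
In particular (A3) holds.

**4.2. The case of regime-dependent power utilities.** Write $R$ for the relative risk aversion of $V(t,\cdot,i)$.

**Theorem 4.1.** *For every $t<T$ and $i\in S$, the function $V(t,\cdot,i)$ is regular, and*
$$R(y)\le a+b-\frac{ab}{R(x)}\quad(x<y),\qquad\lim_{x\downarrow0}R(x)=b,\qquad\lim_{x\to\infty}R(x)=a.$$
*In particular, $V(t,\cdot,i)$ is not a multiple of a power of $x$ in any regime.*

*Proof.* Regularity and the inequality follow from Theorem 3.6(ii). By (14), $\lambda^{a-1}V(t,\lambda x,i)\to C_{1-a}x^{1-a}$ as $\lambda\to\infty$. By Lemma 2.1, the mean of $R$ over $[\lambda,2\lambda]$ tends to $a$. So there are points $x$ with $R(x)$ arbitrarily close to $a$. For all $y>x$ we have $a\le R(y)\le\Phi_{b/a}(R(x))$, and $\Phi_{b/a}(a)=a$. This gives the limit at infinity.

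Letting $\lambda\downarrow0$, we find in the same way points $y$ with $R(y)$ arbitrarily close to $b$. For all $x<y$ we have $b\ge R(x)\ge\Phi_{b/a}^{-1}(R(y))$, which gives the limit at zero. $\square$

We turn to the portfolio. Fix $(t,i)$ with $t<T$ and $\sigma^2+\int h^2d\nu>0$, and suppress these variables. Where $V''(x)$ exists, the part of the Hamiltonian of [1] that depends on $\theta$ is
$$\theta(\mu-r)xV'(x)+\tfrac12\theta^2\sigma^2x^2V''(x)+\int\big(V(x+\theta xh)-V(x)-\theta xhV'(x)\big)\,d\nu.$$
It is strictly concave in $\theta$. Let $\theta^*(x)$ be its maximizer in $[0,1]$. This is the fraction prescribed by the HJB equation. It is the optimal feedback whenever a verification theorem applies, a question we do not address here.

**Corollary 4.2.** *If $h(t,i,\cdot)\le\bar h$ for some $\bar h>0$, then*
$$1+\bar h\,\theta^*(y)\ge\big(1+\bar h\,\theta^*(x)\big)^{1/\kappa}\qquad(x<y).$$
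*If $h(t,i,\cdot)\le0$, then $\theta^*(y)\ge\theta^*(x)/\kappa$.*

*Proof.* For $\theta\in(0,1)$, the derivative of the Hamiltonian is $xV'(x)(\mu-r-\Gamma_x(\theta))$, where
$$\Gamma_x(\theta)=\sigma^2\theta R(x)+\int h\Big(1-\frac{V'(x+\theta xh)}{V'(x)}\Big)d\nu.$$
We may assume $\theta^*(x)>0$. Let $0<\theta<\theta^*(x)$, so that $\Gamma_x(\theta)\le\mu-r$. Define $\theta'$ by $1+\bar h\theta'=(1+\bar h\theta)^{1/\kappa}$. It suffices to show $\Gamma_y(\theta')\le\Gamma_x(\theta)$, since then $\theta^*(y)\ge\theta'$.

The concavity of $h\mapsto(1+\theta h)^{1/\kappa}$ gives $\kappa\theta'\le\theta$ and
$$\kappa\,|\log(1+\theta'h)|\le|\log(1+\theta h)|\qquad(-1<h\le\bar h).$$
Since $R(y)\le\kappa R(x)$, the diffusion terms compare as required.

For the jump terms, fix $h\ne0$. Let $I$ be the interval between $x$ and $x+\theta xh$, and $J$ the interval between $y$ and $y+\theta'yh$. Measure lengths and integrals on the logarithmic scale. The two integrands are the same increasing function of $\int_IR$ and of $\int_JR$, respectively. We have $\kappa|J|\le|I|$, and the left endpoint of $J$ exceeds that of $I$. So either $J\subset I$, or $J\setminus I$ lies to the right of $I\setminus J$ and $\kappa|J\setminus I|\le|I\setminus J|$. In both cases $\int_JR\le\int_IR$, by Theorem 3.6(ii).

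The last assertion follows by letting $\bar h\downarrow0$. $\square$

**4.3. Optimality within the Markov-switching model.** In Proposition 3.8 the assets are tailored to the utility. In the present model the jumps are independent of the regime, and one might hope that this restores monotonicity. In fact the bound cannot be improved at all.

**Theorem 4.3.** *Fix the chain, the exponents, $\rho$, a constant $r>0$ and $i\in S$. Let $R_0\in(a,b)$ and $\varepsilon>0$. There are a horizon $T$ and regime-independent coefficients, with $\sigma=0$, $h\ge0$ and $\nu$ a point mass, such that $V(0,\cdot,i)$ satisfies*
$$R(x)<R_0+\varepsilon,\qquad R(y)>a+b-\frac{ab}{R_0}-\varepsilon$$
*for some $x<y$.*

*Proof.* We reach an explicit extremal function through three successive limits. Write $\gamma=1-a$ and $\gamma_0=1-b$, and let $\gamma'$ be the largest exponent smaller than $\gamma$.

Let $G$ be the value function at time $0$ in regime $i$, with horizon $1$, when only the bond is available. It satisfies (14). For $k>0$ put
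$$G_k(x)=\frac{G(kx)}{\gamma_0C_{\gamma_0}k^{\gamma_0}}.$$
As $k\downarrow0$, $G_k(x)\to x^{\gamma_0}/\gamma_0$ uniformly on bounded sets. For each $k$ there are $\beta,C>0$ with
$$\beta x^\gamma/\gamma\le G_k(x)\le\beta x^\gamma/\gamma+C(1+x^{\gamma'}).\tag{15}$$

*Step 1: a short trading window.* Let $f,H\ge0$ be continuous functions on $[0,\infty)$ that vanish on $[1,\infty)$. Let $N$ be a Poisson process of rate $\lambda$, and set
$$v(x)=\sup_\theta E[G_k(X_1)],\qquad dX=\theta X_-(-f\,ds+H\,dN),\quad X_0=x,\quad\theta\in[0,1].\tag{16}$$
Consider the market with $T=1+\delta$, with $\nu$ a point mass of size $\lambda/\delta$, and with
$$h(t)=H(t/\delta),\qquad\mu(t)=r+\delta^{-1}(\lambda H-f)(t/\delta).$$
On $[0,\delta]$, wealth and total consumption are at most $xe^{r\delta}(1+\max H)^{N_1}$, where $N_1$ is the number of jumps. By Jensen's inequality, the expected utility of consumption in this window is $O(\delta^{1-\gamma})$. The chain moves in the window with probability $O(\delta)$, independently of $N_1$. If it does not move, the continuation value at time $\delta$ is $e^{-\rho\delta}G$. Hence
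$$\frac{V(0,kx,i)}{\gamma_0C_{\gamma_0}k^{\gamma_0}}\to v(x)\qquad(\delta\downarrow0).$$

*Step 2: rare large jumps.* Define $p\in(0,1)$ by $1/R_0=(1-p)/a+p/b$. Choose $f$ so that $g(s)=\exp(-\int_0^sf)$ satisfies $g(1)=p$, and put $w=p^{\gamma_0-1}fg^{1-\gamma}$. Let $Q$ solve
$$-Q'=\max_{\theta\in[0,1]}\big(w\theta^\gamma-\gamma f\theta Q\big)\ \text{ on }[0,1],\qquad Q(1)=\beta.$$
The right-hand side is nonnegative and Lipschitz in $Q$, so $Q$ exists and $Q\ge\beta$. On $[0,1]$, put $j=w/Q$ and $H=(j/\lambda)^{1/\gamma}$. We let $\lambda\downarrow0$. Uniformly in $s$ and $\theta$,
$$0\le\lambda(1+\theta H)^\gamma-j\theta^\gamma\le\lambda,\qquad\lambda(1+H)^{\gamma'}\to0.\tag{17}$$

For the terminal utility $\beta x^\gamma/\gamma$, Itô's formula shows that the value of problem (16) started at time $s$ is $Q_\lambda(s)x^\gamma/\gamma$, where
$$Q_\lambda(s)=\beta\exp\int_s^1\max_{\theta\in[0,1]}\big(\lambda(1+\theta H)^\gamma-\lambda-\gamma f\theta\big).$$
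By (17) and the equation for $Q$, we have $Q_\lambda\to Q$ uniformly. The same formula with exponent $\gamma'$ shows that, from wealth $x$ at any time, $E[X_1^{\gamma'}]\le C'x^{\gamma'}$ for all controls and all $\lambda\le1$. By (15), the continuation value in (16) from wealth $x$ at time $s$ is therefore
$$Q_\lambda(s)x^\gamma/\gamma+O(1+x^{\gamma'}),$$
uniformly in $s$ and $\lambda\le1$.

Before the first jump, the control is deterministic and wealth equals $Y_s=x\exp(-\int_0^sf\theta)$. The first jump time has density $\lambda e^{-\lambda s}$, and the jump leads to wealth $Y_s(1+\theta_sH(s))$. Conditioning on this time and using (17) and $jQ=w$, we get
$$v(x)\to\sup_\theta\Big\{\int_0^1w\frac{(\theta Y)^\gamma}\gamma\,ds+G_k(Y_1)\Big\},$$
where the supremum is over deterministic controls. As $k\downarrow0$, this converges to
$$v_*(x)=\sup_\theta\Big\{\int_0^1w\frac{(\theta Y)^\gamma}\gamma\,ds+\frac{Y_1^{\gamma_0}}{\gamma_0}\Big\}.$$

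*Step 3: the limit problem.* Write $\theta Y=gc_1$ and $Y_1=pc_2$, where $c_1$ is a function of $s$ and $c_2$ is a number. The measure $fg\,ds$ has mass $1-p$, and $\int_0^1 c_1fg\,ds+pc_2=x$. The objective equals
$$p^{\gamma_0-1}\Big(\int_0^1\frac{c_1^\gamma}\gamma\,fg\,ds+p\,\frac{c_2^{\gamma_0}}{\gamma_0}\Big).$$
The constraint $\theta\le1$ implies $c_2\ge x$. Conversely, all constants $0\le c_1\le c_2$ with $(1-p)c_1+pc_2=x$ are feasible, since then $Y=c_1(g-p)+pc_2\ge gc_1$. By Jensen's inequality,
$$p^{1-\gamma_0}v_*(x)=\max\Big\{(1-p)\frac{c_1^\gamma}\gamma+p\frac{c_2^{\gamma_0}}{\gamma_0}:\ (1-p)c_1+pc_2=x,\ 0\le c_1\le c_2\Big\}.$$

For $x<1$ the constraint $c_1\le c_2$ is slack, and the derivative $z$ of this maximum solves $x=(1-p)z^{-1/a}+pz^{-1/b}$. For $x>1$ the constraint binds, and $c_1=c_2=x$. Hence
$$R_{v_*}(1-)=R_0,\qquad R_{v_*}(1+)=(1-p)a+pb=a+b-\frac{ab}{R_0}.$$
All three limit functions are finite and unbounded. Three applications of Lemma 2.1 complete the proof. $\square$

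**4.4. A simple example.** The example in [1, Section 4.4] has exponents $0.6$, $0.5$ and $0.4$. Its jumps have unit intensity and are uniform on $[-1/4,1/4]$. Thus $a=0.4$, $b=0.6$ and $\kappa=25/24$.

By Theorem 4.1, in each of the three regimes risk aversion passes from $0.6$ at low wealth to $0.4$ at high wealth. On the way it never rises by more than $1-2\sqrt{0.24}<0.021$. Corollary 4.2 with $\bar h=1/4$ gives $\theta^*(y)\ge0.955\,\theta^*(x)$ for $x<y$.

In the range-bound regime of that example, $\mu-r=0.01$ and $\sigma=0.21$. As $x\downarrow0$ or $x\to\infty$, the function $\Gamma_x$ converges to its counterpart for constant risk aversion $0.6$ or $0.4$. Solving $\Gamma=\mu-r$ numerically, we find that $\theta^*$ passes from about $0.26$ to about $0.38$. The formula of [1] would give the constant fraction $0.31$.

## 5. CONCLUSION AND OUTLOOK

Optimal investment in an incomplete market can destroy decreasing relative risk aversion. When risk aversion lies between two positive constants and the affordable plans form a convex set proportional to wealth, we have found the exact extent of the possible loss. The estimate comes from a monotonicity formula that uses only the first-order conditions at two wealth levels. For Markov-switching power utilities it yields a description of the value function in place of a closed formula.

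Several questions remain. The extremal markets of Theorem 4.3 have large jumps, and it would be useful to know the optimal constant for a given bound on the jump sizes. We have compared two wealth levels, but have not characterized the functions $R$ that can occur. Finally, one would like a version for relative risk aversion that allows labour income.

## APPENDIX A. OPTIMALITY CONDITIONS AND APPROXIMATION

By (A2), the ratio $U'(\lambda c)/U'(c)$ lies between $\lambda^{-a}$ and $\lambda^{-b}$. Hence $U'(0+)=\infty$, $U'(\infty)=0$, and for $c>0$,
$$U(2c)-U(c)\ge2^{-b}cU'(c),\qquad|U(\lambda c)-U(c)|\le C_\lambda\,cU'(c).$$
Suppose that $c\in x\mathcal C$ and that $U(c)$ is integrable. Since $u(2x)<\infty$, it follows that $cU'(c)1_{\{c>0\}}$ and all the functions $U(\lambda c)$, $\lambda>0$, are integrable. Note also that $u$ is concave and nondecreasing.

*Proof of Lemma 3.1.* Write $c=c_x$ and let $g\in\mathcal C$. For $0<\varepsilon\le1/2$, consider the quotient
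$$\frac{U(c+\varepsilon(xg-c))-U(c)}{\varepsilon}.$$
It has nonpositive integral, increases as $\varepsilon\downarrow0$, and is bounded below by $2(U(c/2)-U(c))$. We apply monotone convergence. A strictly positive $g$ shows that $c>0$ a.e. For general $g$ we obtain
$$\int gU'(c)\,dm\le z,\qquad\text{where } z=\frac1x\int cU'(c)\,dm>0.$$

The function $\underline u(y)=\int U(yc/x)\,dm$ is of class $C^2$ by dominated convergence, and it touches $u$ from below at $x$. Since $u$ is concave, $u'(x)=\underline u'(x)=z$. This proves (4). If $u''(x)$ exists, then $u''(x)\ge\underline u''(x)$, which is the upper bound in (5).

For the lower bound, let $\tilde U(w)=\sup_{c>0}(U(c)-cw)$. By (4), for all $\lambda,y>0$,
$$u(y)\le\int\tilde U(\lambda U'(c))\,dm+\lambda yz.$$
At $\lambda=1$, the integrand and its first two derivatives in $\lambda$ equal $U(c)-cU'(c)$, $-cU'(c)$ and $cU'(c)/A(c)$. For $\lambda$ near $1$, these derivatives are bounded by a constant multiple of $cU'(c)$. Put $\tau=E_x[1/A(c)]$, $y=x(1+s)$ and $\lambda=1-s/\tau$. We get
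$$u(x(1+s))\le u(x)+xz\Big(s-\frac{s^2}{2\tau}\Big)+o(s^2).$$
Hence $R(x)\ge1/\tau$.

Finally, suppose the supremum is always attained. We have $\underline u''\ge-2^{b+1}b\,u'(x)/x$ on $[x/2,\infty)$. So the concave function $u$ is supported from below, at every point, by parabolas of locally bounded curvature. Thus $u'$ is locally Lipschitz. By (5), $a\le R\le b$ almost everywhere, and $u$ is regular. $\square$

**Lemma A.1.** *Assume (A1)-(A3). There are sets $\mathcal C_N\subset\mathcal C$ satisfying (A1) whose value functions $u_N$ satisfy (A3), are attained for every $x$, and converge pointwise to $u$.*

*Proof.* Let $g_0\in\mathcal C$ be strictly positive, and let $g\in\mathcal C$ have $U(xg)$ integrable. The plan $g^\varepsilon=(1-\varepsilon)g+\varepsilon g_0$ is strictly positive, and $U(xg^\varepsilon)\ge U((1-\varepsilon)xg)$. The integral of the right-hand side tends to $\int U(xg)\,dm$ as $\varepsilon\downarrow0$. We can therefore choose strictly positive $g_1,g_2,\dots\in\mathcal C$ with two properties: all the functions $U(xg_j)$ are integrable, and the $g_j$ include a maximizing sequence for every rational $x$.

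Let $\mathcal C_N$ be the convex hull of $g_1,\dots,g_N$. On $\mathcal C_N$ we have $|U(xg)|\le\max_{j\le N}|U(xg_j)|$. So the objective is continuous in the convex weights, and its maximum is attained. In particular, $u_N$ is finite and strictly increasing. We have $u_N\uparrow u$ at rational points. The convergence extends to all points because the $u_N$ are monotone and $u$ is continuous. $\square$

## REFERENCES

[1] N. Azevedo, D. Pinheiro, and G.-W. Weber. Dynamic programming for a Markov-switching jump-diffusion. *Journal of Computational and Applied Mathematics*, 267:1–19, 2014.

[2] S. Benninga and J. Mayshar. Heterogeneity and option pricing. *Review of Derivatives Research*, 4:7–27, 2000.

[3] B. Bian, S. Miao, and H. Zheng. Smooth value functions for a class of nonsmooth utility maximization problems. *SIAM Journal on Financial Mathematics*, 2:727–747, 2011.

[4] C. Borell. Monotonicity properties of optimal investment strategies for log-Brownian asset prices. *Mathematical Finance*, 17:143–153, 2007.

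[5] M.L. Buzano. Generalizzazione della diseguaglianza di Cauchy-Schwarz. *Rendiconti del Seminario Matematico, Università e Politecnico di Torino*, 31:405–409, 1971/73.

[6] C. Gollier and R.J. Zeckhauser. Horizon length and portfolio risk. *Journal of Risk and Uncertainty*, 24:195–212, 2002.

[7] S. Gordon and P. St-Amour. A preference regime model of bull and bear markets. *American Economic Review*, 90:1019–1033, 2000.

[8] C. Hara, J. Huang, and C. Kuzmics. Representative consumer's risk aversion and efficient risk-sharing rules. *Journal of Economic Theory*, 137:652–672, 2007.

[9] H.S. Houthakker. Additive preferences. *Econometrica*, 28:244–257, 1960.

[10] D. Kramkov and W. Schachermayer. The asymptotic elasticity of utility functions and optimal investment in incomplete markets. *Annals of Applied Probability*, 9:904–950, 1999.

[11] D. Kramkov and M. Sîrbu. On the two-times differentiability of the value functions in the problem of optimal investment in incomplete markets. *Annals of Applied Probability*, 16:1352–1384, 2006.

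[12] R.C. Merton. Optimum consumption and portfolio rules in a continuous-time model. *Journal of Economic Theory*, 3:373–413, 1971.

[13] O. Mostovyi. Necessary and sufficient conditions in the problem of optimal investment with intermediate consumption. *Finance and Stochastics*, 19:135–159, 2015.

[14] O. Mostovyi, M. Sîrbu, and T. Zariphopoulou. On the analyticity of the value function in optimal investment and stochastically dominant markets. arXiv:2002.01084.

[15] J.W. Pratt. Risk aversion in the small and in the large. *Econometrica*, 32:122–136, 1964.

[16] S. Roy and R.J.L.M. Wagenvoort. Risk preference and indirect utility in portfolio-choice problems. *Journal of Economics*, 63:139–150, 1996.

[17] J.A. Wachter and M. Yogo. Why do household portfolio shares rise in wealth? *Review of Financial Studies*, 23:3929–3965, 2010.

[18] J. Xia. Risk aversion and portfolio selection in a continuous-time model. *SIAM Journal on Control and Optimization*, 49:1916–1937, 2011.
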